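# A Short Convergence Proof for Smoothing-Based Reinforcement Learning in Continuous Time with Noisy Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Hu, Wang, and Wu (2025) learn a controlled ordinary differential equation from smoothed Runge–Kutta samples of a noisy version of it. Their main result is that the smoothed states have mean square error O(1/m), for windows of m samples, and that the value functions and optimal policies converge. This paper derives all of these conclusions from one linear inequality for the largest error among the Runge–Kutta stage points of a window. The proof uses no local error expansion, no preliminary moment bound, and no differentiability. The original statement needs some conventions to be fixed or corrected, and counterexamples show that it is false without them.

*Key words and phrases:* Gronwall inequality, nonparametric smoothing, optimal policy, reinforcement learning, Runge–Kutta method, value function.

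## 1. Introduction

Reinforcement learning (RL) in continuous time seeks a good feedback policy for a system driven by a differential equation. The temporal-difference method of Doya (2000) differentiates the value function along the observed path, so it is unsuited to paths perturbed by white noise. Following the dissertation of Hu (2021), Jiang, Hu, Wang, and Wu (2025), hereafter JHWW, smooth the observations before learning. Their main result has two parts. Their Theorem 3 bounds the error of the smoothed states, and their Theorem 4 gives the convergence of values and optimal policies. We use the numbering of their preprint.

Related approximation results have a long history. Martingale bounds and Gronwall's inequality are the classical tools for comparing a Markov chain with an ordinary differential equation (ODE) (Kurtz, 1970; Darling and Norris, 2008). Gast, Gaujal, and Le Boudec (2012) carry such comparisons over to optimal values. Mean square errors of integrators with small noise are studied by Milstein and Tretyakov (1997), Buckwar, Rößler, and Winkler (2010), and Lie, Stuart, and Sullivan (2019). The JHWW scheme has three nested levels: stages, steps, and windows. The usual local-to-global analysis would bound moments, estimate the error of one step, propagate it through a window, and then propagate it across windows.

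This paper treats the three levels at once. Every point at which the scheme evaluates a coefficient equals the initial state plus a nonrandom linear combination of earlier slopes. Comparing those slopes directly with the ODE gives a single inequality, (S.5) below, that controls all of these points. The policy statement then needs no further estimate, because the deterministic value is a uniform limit of functions that are continuous in the policy.

The ingredients are standard. Taking a maximum over stages and absorbing it is familiar from implicit Runge–Kutta (RK) methods (Hairer, Nørsett, and Wanner, 1993). The passage from uniform convergence to maximizers is the usual argument for M-estimators (van der Vaart, 1998). The contribution is to arrange them so that the intermediate estimates disappear. No result of JHWW is used. We have not had access to the proofs in their supplement or in Hu (2021), so our comparison is with their stated theorems and with the standard route just described.

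The printed theorems cannot all be taken literally. JHWW give two different smoothing formulas and do not specify the variance of their discrete noise. Their constant-kernel formula also does not match their time grid, and optimal policies need not be unique. We treat both formulas and both usual noise scales, and give counterexamples for the readings that fail.

Section 2 recalls the model and the scheme. Section 3 states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. The proofs follow in the Supplementary Materials.

## 2. Brief review of smoothing-based reinforcement learning

### 2.1 The deterministic model and its noisy version

States lie in $\mathbb R^d$, and actions lie in a compact subset $\mathcal A$ of a Euclidean space, such as a closed ball. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. Let $\mathrm{Lip}_M$ be the class of policies $\pi:\mathbb R^d\to\mathcal A$ with Lipschitz constant at most $M$. The target model is

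$$
\dot X_t=b(X_t,\pi(X_t)),\qquad X_0=x. \tag{2.1}
$$

For a reward $r$ and a discount rate $\beta>0$, its value and optimal value are

$$
V^\pi(x)=\int_0^\infty e^{-\beta t}r(X_t,\pi(X_t))\,dt,\qquad V^*(x)=\sup_{\pi\in \mathrm{Lip}_M}V^\pi(x). \tag{2.2}
$$

The data come from the noisy version of (2.1), in which $b$ is replaced by $b+\sigma\dot W$ for a white noise $\dot W$.

### 2.2 Procedure to generate the smoothed samples

Let $\delta>0$ be the RK step, which is $T/N$ in JHWW, and let $h=m\delta$ be the bandwidth. Start from $Y_0=x$. In window $k=0,1,\dots$, the action is frozen at $a_k=\pi(Y_k)$, and $m$ RK steps are taken from $Z_{k,0}=Y_k$.

Number all stages consecutively, so that window $k$ has the stages $I_k=\{4mk+1,\dots,4m(k+1)\}$. Stage $s\in I_k$ evaluates the slope

$$
G_s=b(U_s,a_k)+\sigma(U_s,a_k)\xi_s \tag{2.3}
$$

at a stage point $U_s$. The discrete white noise $(\xi_s)$ does not depend on the policy. For $0\le j<m$ and $q=4(mk+j)$,

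$$
\begin{aligned}
&U_{q+1}=Z_{k,j},\qquad U_{q+2}=Z_{k,j}+\tfrac\delta2G_{q+1},\\
&U_{q+3}=Z_{k,j}+\tfrac\delta2G_{q+2},\qquad U_{q+4}=Z_{k,j}+\delta G_{q+3},\\
&Z_{k,j+1}=Z_{k,j}+\tfrac\delta6\,(G_{q+1}+2G_{q+2}+2G_{q+3}+G_{q+4}).
\end{aligned} \tag{2.4}
$$

These are equations (4.7)–(4.8) of JHWW, in which $\xi_{q+2}=\xi_{q+3}$.

The smoothed state $Y_k$ is assigned to time $t_k=k\tau$, where $0<\tau\le h$. It is updated with nonrandom weights $\kappa_j$:

$$
Y_{k+1}=Y_k+\frac{\tau}{h}\sum_{j=1}^m\kappa_j\,(Z_{k,j}-Z_{k,j-1}),\qquad \bar\kappa:=\frac1m\sum_{j=1}^m\kappa_j. \tag{2.5}
$$

This form includes both smoothing formulas of JHWW. Let $K$ be a kernel of bounded variation on $[0,1]$.

1. Their (4.6) is $Y_{k+1}=Y_k+m^{-1}\sum_jK(j/m)(Z_{k,j}-Y_k)$. On their grid $t_k=kh$, it is (2.5) with $\tau=h$ and $\kappa_j=m^{-1}\sum_{i=j}^mK(i/m)$. Here $\bar\kappa=\int_0^1uK(u)\,du+O(m^{-1})$.

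2. Their (4.9) is $Y_{k+1}=Y_k+m^{-1}(Z_{k,m}-Y_k)$. It is (2.5) with $\tau=\delta$ and $\kappa_j=1$. Its kernel version has $\kappa_j=K(j/m)$ and $\bar\kappa=\int_0^1K(u)\,du+O(m^{-1})$.

Let $\tilde X_t$ be the step or linear interpolation of the points $(t_k,Y_k)$, and put

$$
\tilde V^\pi(x)=E\int_0^\infty e^{-\beta t}r(\tilde X_t,\pi(\tilde X_t))\,dt,\qquad \tilde V^*(x)=\sup_{\pi\in\mathrm{Lip}_M}\tilde V^\pi(x).
$$

## 3. Asymptotic theory

Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$, and be trivial for $s\le0$. Put $w^2=\sup_sE|\xi_s|^2$. The first two assumptions concern the model, and the last two specify the scheme. The constant $C_0$ is fixed.

**Assumptions**

**(B1)** On $\mathbb R^d\times\mathcal A$, the function $\sigma$ is bounded, and for $g=b$ and $g=\sigma$,
$$|g(z,a)-g(z',a')|\le L(|z-z'|+|a-a'|).$$

**(B2)** The reward $r$ is bounded and Lipschitz.

**(B3)** $|\kappa_j|\le C_0$ for all $j$.

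**(B4)** Each $\xi_s$ has mean zero and is independent of $\mathcal F_{s-4}$. In addition, one of the following holds:

- (a) $w^2\le C_0$.
- (b) $w^2\le C_0/\delta$, $\tau=\delta$, and $E[\sigma(U_s,a_k)\xi_s\mid\mathcal F_{s-4}]=0$ for all policies, all $k$, and all $s\in I_k$.

**Remark 1.** Assumptions (A1), (A2), and (A4) of JHWW imply (B1) and (B2). In particular, $|\sigma(z,a)|\le|\sigma(z,\pi(z))|+L\operatorname{diam}\mathcal A$. Their differentiability conditions and their variance condition (A3) are not needed.

**Remark 2.** Assumption (B4) allows any dependence among the four noises of a step, including the shared midpoint noise. Case (a) covers standard discrete white noise for every $\sigma$ in (B1). Case (b) covers noise on the Brownian scale. Its centering condition holds if $\sigma$ is constant, as in the pendulum study of JHWW. It also holds for every $\sigma$ if the $\xi_s$ are independent, because $U_s$ and $a_k$ are $\mathcal F_{s-1}$-measurable.

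The first theorem bounds the error of the smoothed process in terms of

$$
\varepsilon=\{m^{-1}+h+(\bar\kappa-1)^2\}^{1/2}.
$$

**Theorem 1.** *Suppose that (B1), (B3), and (B4) hold. For each $x$ and $T>0$, there are positive constants $C$ and $h_0$, depending only on $x,T,b,\sigma,\mathcal A,M,C_0$, such that for $h\le h_0$,*

$$
\sup_{\pi\in\mathrm{Lip}_M}\ \sup_{0\le t\le T}E|\tilde X_t-X_t|^2\le C\varepsilon^2 .
$$

*In particular, the left side is $O(m^{-1})$ when $mh\to0$ and $\bar\kappa=1+O(m^{-1/2})$.*

**Remark 3.** Taking $t=t_k$ gives the conclusion of Theorem 3 of JHWW, here uniformly over policies. It suffices that $mh$ stay bounded. The condition on $\bar\kappa$ holds for both formulas in Section 2.2 when the corresponding kernel integral equals one. Example 1 shows that this condition is necessary.

The second theorem concerns values and policies. Equip $\mathrm{Lip}_M$ with the metric $\sup_z|\pi(z)-\pi'(z)|/(1+|z|)$. Since $\mathcal A$ is bounded, convergence in this metric is locally uniform convergence. Let $\Pi^*(x)$ and $\tilde\Pi^*(x)$ be the sets of policies that maximize $V^\pi(x)$ and $\tilde V^\pi(x)$.

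**Theorem 2.** *Suppose that (B1)–(B4) hold along a sequence of schemes with $h\to0$, $m\to\infty$, and $\bar\kappa\to1$. Then, for each $x$,*

$$
\sup_{\pi\in\mathrm{Lip}_M}|\tilde V^\pi(x)-V^\pi(x)|\to0,\qquad \tilde V^*(x)\to V^*(x).
$$

*Moreover, $\Pi^*(x)$ and $\tilde\Pi^*(x)$ are nonempty, and*

$$
\sup_{\tilde\pi\in\tilde\Pi^*(x)}\operatorname{dist}\big(\tilde\pi,\Pi^*(x)\big)\to0 .
$$

*Every sequence of optimal policies for the smoothed problems has a convergent subsequence, and all of its limit points are optimal for (2.1).*

**Remark 4.** This gives Theorem 4 of JHWW, without the condition $mh\to0$. If the deterministic optimal policy is unique, the whole sequence converges to it. Otherwise, convergence has to be understood as above. For example, if $r=0$, every policy is optimal, and a sequence of optimal policies may alternate between two of them.

## 4. Examples on the time grid and the noise scale

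The following examples show why the conditions on the scheme are needed. Take $d=1$, $x=0$, and step interpolation. In Examples 2 and 3, each RK step draws three fresh independent $N(0,1/\delta)$ noises and uses the second in both middle stages.

**Example 1 (normalization).** Let $b=1$ and $\sigma=0$. Then $X_t=t$ and $Y_k=\bar\kappa t_k$, so the squared error at $t_k$ is $(\bar\kappa-1)^2t_k^2$. The rate $O(m^{-1})$ therefore forces $\bar\kappa=1+O(m^{-1/2})$. With $r(z,a)=\tanh z$, convergence of the values forces $\bar\kappa\to1$.

Formula (4.9) of JHWW on their printed grid $t_k=kh$ has $\bar\kappa=1/m$, so both conclusions fail for it. That formula must be read on the grid $t_k=k\delta$.

**Example 2 (the grid under Brownian noise).** Let $b=0$ and $\sigma=1$, so that $X_t=0$. The RK increments are independent centered Gaussian variables of variance $\delta(1+16+1)/36=\delta/2$. Hence

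$$
EY_k^2=\frac{k\tau^2\delta}{2h^2}\sum_{j=1}^m\kappa_j^2\ \ge\ \frac{\bar\kappa^2\,t_k\,\tau}{2h}.
$$

Let $\bar\kappa\to1$. For $\tau=\delta$, this shows that the rate $m^{-1}$ is sharp. For $\tau=h$, the error does not vanish, and the values fail to converge to $V^\pi(0)$ when $r(z,a)=\cos z$.

**Example 3 (centering under Brownian noise).** Let $b=0$, $\sigma(z,a)=2+\sin z$, $r(z,a)=-z^2/(1+z^2)$, $\tau=\delta$, and $\kappa_j=1$. Every assumption holds except the centering in (B4)(b), and the conclusions of both theorems fail; see Section S3. The shared midpoint noise creates a drift $\sigma\sigma'/6$ that smoothing does not remove. Such drift corrections for RK methods go back to Rümelin (1982).

Table 1 summarizes the possible readings.

Table 1: Validity of the JHWW conclusions for normalized weights.

| Noise variance | Grid $t_k=k\delta$ | Grid $t_k=kh$ |
|---|---|---|
| Bounded | True for all $b,\sigma$ in (B1) | True for all $b,\sigma$ in (B1) |
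| Of order $1/\delta$ | True under centering; false in general | False even for $\sigma=1$ |

## 5. Concluding remarks

The convergence of the smoothed states, values, and optimal policies follows from one inequality for the stage errors. The proof uses only that the RK coefficients are bounded and that the final weights of a step sum to one. The fourth-order accuracy of the method plays no role. As in JHWW, the results concern the control problem defined by the smoothed process. They do not address the convergence of the temporal-difference iterations used to solve it.

## Supplementary Materials

### S1. Proof of Theorem 1

Write $\|\cdot\|=(E|\cdot|^2)^{1/2}$. Fix $\pi\in\mathrm{Lip}_M$, assume $h\le1$, and consider only indices $k$ with $t_k\le T+1$. Constants $C$ depend only on the quantities listed in the theorem.

The field $f(z)=b(z,\pi(z))$ has Lipschitz constant $\Lambda=L(1+M)$, so $|f(X_t)|\le e^{\Lambda t}\max_a|b(x,a)|$. Thus $X_t$ and $f(X_t)$ are $C$-Lipschitz in $t$ on $[0,T+1]$. With $x_k=X_{t_k}$, it follows that

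$$
|f(x_k)|\le C,\qquad \Big|x+\tau\sum_{i<k}f(x_i)-x_k\Big|\le C\tau . \tag{S.1}
$$

The quantity to be bounded is

$$
\rho_k=\max_{s\in I_k}\|U_s-x_k\| .
$$

It is finite by induction on the stages, since $b$ has linear growth and $\sigma$ is bounded. The first stage point of window $k$ is $Y_k$. Hence $\|Y_k-x_k\|\le\rho_k$ and $\|a_k-\pi(x_k)\|\le M\rho_k$, and (B1) gives

$$
\|g(U_s,a_k)-g(x_k,\pi(x_k))\|\le\Lambda\rho_k,\qquad s\in I_k,\quad g\in\{b,\sigma\}. \tag{S.2}
$$

**Step 1: Decompose each slope.** For $s\in I_k$, put

$$
\mu_s=E[\sigma(U_s,a_k)\xi_s\mid\mathcal F_{s-4}],\qquad D_s=\sigma(U_s,a_k)\xi_s-\mu_s .
$$

In case (b) of (B4), $\mu_s=0$. In case (a), $\mu_s$ is unchanged if we subtract the nonrandom matrix $\sigma(x_k,\pi(x_k))$ from $\sigma(U_s,a_k)$, because $\xi_s$ is centered and independent of $\mathcal F_{s-4}$. The conditional Cauchy–Schwarz inequality and (S.2) then give $\|\mu_s\|\le w\Lambda\rho_k\le C\rho_k$. In both cases, with $R_s=b(U_s,a_k)-f(x_k)+\mu_s$,

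$$
G_s=f(x_k)+R_s+D_s,\qquad \|R_s\|\le C\rho_k,\qquad \|D_s\|\le Cw . \tag{S.3}
$$

Each $D_s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-4}$. The $D_s$ within each residue class modulo 4 are therefore orthogonal.

**Step 2: Sum the slopes.** Let $U$ be any stage point of window $k$. By (2.4) and (2.5),

$$
U=x+\sum_{i\le k}\sum_{s\in I_i}c_sG_s \tag{S.4}
$$

with nonrandom coefficients $c_s$. In a completed window $i<k$, the four coefficients of the $j$th step are $(\tau\kappa_j/m)(\frac16,\frac13,\frac13,\frac16)$. Thus $|c_s|\le C_0\tau/m$ there, and $\sum_{s\in I_i}c_s=\bar\kappa\tau$. In window $k$, we have $0\le c_s\le\delta=h/m$.

Insert (S.3) into (S.4), and recall that a window has $4m$ stages. This splits $U-x_k$ into three parts. By (S.1), the nonrandom part satisfies

$$
\Big|x+\bar\kappa\tau\sum_{i<k}f(x_i)+f(x_k)\sum_{s\in I_k}c_s-x_k\Big|\le C(\tau+|\bar\kappa-1|+h)\le C\varepsilon .
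$$

By the triangle inequality,

$$
\Big\|\sum_sc_sR_s\Big\|\le C\tau\sum_{i<k}\rho_i+Ch\rho_k .
$$

By orthogonality within the four residue classes, and since $k\tau\le T+1$,

$$
\Big\|\sum_sc_sD_s\Big\|^2\le4\sum_sc_s^2\|D_s\|^2\le Cw^2\,\frac{\tau+h^2}{m}\le C\varepsilon^2 .
$$

The last inequality holds in case (a) because $w^2\le C_0$ and $\tau\le h\le1$. It holds in case (b) because $w^2\tau\le C_0$ and $w^2h^2/m=w^2\delta h\le C_0h$.

**Step 3: Close the inequality.** Adding the three norm bounds and maximizing over $U$ gives, for some constant $C_1\ge1$,

$$
\rho_k\le C_1\Big(\varepsilon+\tau\sum_{i<k}\rho_i+h\rho_k\Big). \tag{S.5}
$$

For $h\le h_0=1/(2C_1)$, the last term is absorbed into the left side. Induction on $k$ then yields

$$
\rho_k\le2C_1\varepsilon(1+2C_1\tau)^k\le2C_1e^{2C_1(T+1)}\varepsilon .
$$

Finally, let $t\le T$ and $t_k\le t<t_{k+1}$. Since $\tilde X_t$ is a convex combination of $Y_k$ and $Y_{k+1}$,

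$$
\|\tilde X_t-X_t\|\le\rho_k+\rho_{k+1}+C\tau\le C\varepsilon .
$$

None of the constants depends on $\pi$. ∎

### S2. Proof of Theorem 2

Let $\Delta=\sup_\pi|\tilde V^\pi(x)-V^\pi(x)|$. By (B2), the functions $z\mapsto r(z,\pi(z))$ have a common Lipschitz constant. Split the value integrals at a time $T$. For small $h$, Theorem 1 gives

$$
\Delta\le C_T\,\varepsilon+2\beta^{-1}e^{-\beta T}\sup|r| .
$$

Letting $\varepsilon\to0$ and then $T\to\infty$ shows that $\Delta\to0$. Also, $|\tilde V^*(x)-V^*(x)|\le\Delta$.

The space $\mathrm{Lip}_M$ is compact by the Arzelà–Ascoli theorem, and the evaluation map $(\pi,z)\mapsto\pi(z)$ is continuous. For a fixed scheme and fixed noise values, $\tilde X_t$ is computed from $\pi$ by finitely many continuous operations. Dominated convergence therefore makes $\pi\mapsto\tilde V^\pi(x)$ continuous. The uniform limit $\pi\mapsto V^\pi(x)$ is then continuous too, and both functions attain their maxima.

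Every $\tilde\pi\in\tilde\Pi^*(x)$ satisfies

$$
V^{\tilde\pi}(x)\ge\tilde V^*(x)-\Delta\ge V^*(x)-2\Delta .
$$

By continuity, every limit point of a sequence of such policies lies in $\Pi^*(x)$. By compactness, every subsequence has a limit point. Hence no subsequence can stay a fixed positive distance from $\Pi^*(x)$, which proves the remaining claims. ∎

### S3. Verification of Example 3

Omit the action from the notation, and put $\phi=\sigma\sigma'$. This function is bounded and Lipschitz, with $\phi(0)=2$.

Consider one RK step from $Z$, conditionally on the past, and label its stages $1,\dots,4$. In stages 1, 2, and 4, the noise is independent of the stage point, so these slopes have mean zero. In stage 3, $U_3=Z+\sigma(U_2)\zeta/2$, where $\zeta=\delta\xi_2=\delta\xi_3$ is $N(0,\delta)$ and independent of $U_2$. By Gaussian integration by parts, the increment has conditional mean

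$$
\tfrac13E[\sigma(U_3)\zeta]=\tfrac{\delta}{6}E[\sigma'(U_3)\sigma(U_2)]=\tfrac\delta6\phi(Z)+O(\delta^{3/2}).
$$

Its conditional second moment is $O(\delta)$. Both bounds are uniform in $Z$.

Split the increments into conditional means and martingale differences. This gives $\|Z_{k,j}-Y_k\|=O(\sqrt h)$, and $\|Y_k\|=O(1)$ for $t_k\le1$. Summing the means in (2.5) then gives, uniformly for $t\le1$,

$$
E\tilde X_t=\frac16\int_0^tE\phi(\tilde X_u)\,du+O(\sqrt h). \tag{S.6}
$$

Here $X_t=0$ and $V^\pi(0)=0$. With the chosen reward, the conclusion of either theorem would imply that $\tilde X\to0$ in measure for $dt\times P$ on $[0,1]\times\Omega$. Integrate (S.6) over $t\in[0,1]$. The left side would tend to $0$, because $\tilde X$ is bounded in $L^2$. The right side would tend to $\int_0^1(t/3)\,dt=1/6$, a contradiction. ∎
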